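\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title[On the necessity of marginal feature attributions]
{On the necessity of marginal feature attributions for tree-based models}
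\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tree ensembles are commonly explained by choosing a cooperative game and applying a game value to it. The classical uniqueness theorems justify the value but not the game, and they do not cover methods that adapt to the joint distribution of the features. We give a characterization that determines the game as well. Consider any rule that turns a model, a distribution and an input into feature attributions. Suppose that the attributions add up to the centered prediction; that adding a tree changes the attribution of a feature by at most the largest effect of that feature in the tree; and that unused features, unused independent noise and the names of the features do not matter. We prove that the rule is the marginal (interventional) Shapley value. We assume no game, no linearity in the model and no regularity in the distribution. When the features carry prior information, the rule is a random-order value of the marginal game whose ordering depends on that information alone. In particular, no such rule can learn a grouping or an ordering of the features from the data. If the requirements are imposed only on problems with at most $n$ features, the conclusion holds for trees with $k$ features up to an error $O(k\sqrt{\log k/n})$, and the rate $n^{-1/2}$ in our quantitative theorem is optimal. Finally, we deduce that the leaf weights of a tree with distinct leaf values suffice for explaining it exactly when its leaves form a grid, as those of an oblivious tree do.
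\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and summary of results}
Random forests and boosted tree ensembles are standard models for tabular data, and in fields such as lending their individual predictions have to be explained. The usual explanations are game-theoretic \cite{LL,TreeSHAP}. Let $\bX=(X_i)_{i\in N}$ be the features, $f$ the model and $\bx$ the explicand. One first picks a game, most often the \textit{marginal} or the \textit{conditional} one,
\begin{equation}\label{games}
v^{\rm ME}(S):=\E[f(\bx_S,\bX_{-S})],\qquad
v^{\rm CE}(S):=\E[f(\bX)\mid \bX_S=\bx_S]\qquad (S\subseteq N),
\end{equation}
and then applies a game value. Once the game is given, well-known axioms single out the Shapley value \cite{Shapley,Young}. As Sundararajan and Najmi observed \cite{SN}, this leaves the choice of the game open. Much of the variety among explainers comes from how they treat dependent features. Some condition on the known features \cite{AJL}, some cluster the features and apply the Owen value \cite{MKFR}, and some follow a causal ordering \cite{FRF,HSBC}.

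Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan \cite{FMKR} approach this choice from the side of tree ensembles. A tree usually splits on few of the features. One would therefore like to explain each tree using those features alone, and to get the same answer as if all features were present. They call this property \textit{carrier dependence}, and they classify the linear, symmetric, null-player values that have it. Applying these values to the marginal game, they obtain a fast algorithm for oblivious trees that needs the leaf weights and no background dataset. They also show that the conditional game lacks the required property and that path-dependent TreeSHAP depends on how the model is implemented.

Is the marginal game, then, one convenient choice among many? Or could another explainer, perhaps one that takes dependence into account, also be computed tree by tree? We answer this by dropping games from the hypotheses. For us an explainer is an arbitrary function of the model, the distribution and the explicand. We call it \textit{admissible} if it is efficient, stable under changes of the model, symmetric, carrier dependent, and unaffected by independent noise that the model does not read (Definition \ref{axioms}).
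\begin{itemize}
\item[$\blacktriangleright$] The marginal Shapley value is the only admissible explainer. If the features carry prior information, such as a fixed grouping, every admissible explainer is a random-order value of the marginal game whose ordering does not depend on the data, the model or the explicand (Theorem \ref{main}). This also characterizes marginal Owen values (Corollary \ref{owen}).
\item[$\blacktriangleright$] Stability can be replaced with a monotonicity axiom, or with linearity and the bound $\max f-\min f$ on the size of an attribution (Corollary \ref{standard}). The second alternative holds for conditional Shapley values too, so it does not presuppose the marginal point of view; see Table \ref{table}. For continuous scalar features, the noise axiom can be replaced with invariance under recoding and continuity in the distribution (Theorem \ref{scalar}).
\item[$\blacktriangleright$] The conclusion is robust. If the axioms hold for at most $n$ features, the explainer is within $O(k\sqrt{\log k/n})$ of a marginal one on every tree with $k$ features, and small violations of stability or invariance cause small additional errors (Theorem \ref{quantitative}). The rate $n^{-1/2}$ in that theorem is optimal (Proposition \ref{sharp}).
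\item[$\blacktriangleright$] An admissible explainer can be evaluated from the leaf weights of a tree with distinct leaf values only if the leaves form a grid (Theorem \ref{oblivious}). Thus both restrictions made in \cite{FMKR}, to the marginal game and to oblivious trees, are necessary.
\end{itemize}

\begin{table}[ht]
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Explainer & Efficient & \shortstack{\\Linear, with\\ range bound} & \shortstack{\\Carrier\\ dependent} & \shortstack{\\Noise\\ invariant}\\
\hline
Marginal Shapley & yes & yes & yes & yes\\
Marginal Banzhaf & no & yes & yes & yes\\
Midpoint rule (Example \ref{others}) & yes & no & yes & yes\\
Conditional Shapley & yes & yes & no & yes\\
Owen, learned groups (Example \ref{clustering}) & yes & yes & no & yes\\
Sample-ordered rule (Example \ref{others}) & yes & yes & yes & no\\
\hline
\end{tabular}
\medskip
\caption{Some symmetric explainers that use no prior information. By Corollary \ref{standard}, no such explainer other than the first has all four properties.}
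\label{table}
\end{table}

The proof places about $n^2/k^2$ small explanation problems inside a single distribution with $n$ features, in such a way that any two of them share at most one feature. Efficiency and stability force the explainer to answer all of these problems by means of one random ordering of the $n$ features. An ordering holds far too little information to adapt to so many problems at once. Carrier dependence and noise invariance then carry this conclusion back to each small problem.

\subsection{Outline}
Section \ref{prelim} fixes the notation, reviews earlier work and introduces the axioms. The results are stated in Section \ref{results} and proved in Appendix \ref{proofs}.

\section{Preliminaries}\label{prelim}

\subsection{Basic conventions and notation}
\begin{itemize}
\item $N$ is a finite non-empty set of positive integers. For $S\subseteq N$, we write $\bx_S$ and $\bx_{-S}$ for the parts of $\bx$ indexed by $S$ and by $N\setminus S$.
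\item A \textit{feature} $X_i$ is a random vector in some $\R^{d_i}$. Allowing $d_i>1$ covers one-hot encoded variables and groups of variables. The joint law of the features is denoted by ${\rm P}$.
\item A \textit{box} is a product of intervals $(a,b]\cap\R$, possibly unbounded. A \textit{model} is a finite linear combination of indicators of boxes, that is, the function computed by a tree ensemble. A formula for a model of finitely valued features stands for its extension by rounding each input to the nearest possible value. The largest effect of feature $i$ in $f$ is
$$\osc_i(f):=\max\{f(\bb)-f(\ba)\mid \ba_{-i}=\bb_{-i}\}.$$
This seminorm vanishes exactly when $f$ does not depend on feature $i$.
\item Each feature has a \textit{label} $\lambda(i)$ in a fixed set $\Lambda$. Labels record whatever is known in advance, such as a group or a priority, and they may be repeated. The case $|\Lambda|=1$ is that of no prior information.
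\item A \textit{problem} is a tuple $\Pi=(N,\lambda,{\rm P},f,\bx)$. Its marginal game \eqref{games} is denoted by $v_\Pi$.
\item For an ordering $\sigma$ of $N$ and a game $v:2^N\to\R$, put $h_i^\sigma[v]:=v(S\cup\{i\})-v(S)$, where $S$ is the set of predecessors of $i$. For a probability distribution $\rho$ on orderings, $h^\rho:=\sum_\sigma\rho(\sigma)h^\sigma$ is a \textit{random-order value}. The uniform distribution gives the Shapley value $\varphi$.
\end{itemize}

\subsection{A review of axiomatic approaches}
The theorems of Shapley \cite{Shapley}, Owen \cite{Owen}, Young \cite{Young} and Weber \cite{Weber} concern a given game, as do \cite[Theorem 1]{LL} and \cite[Theorem 2.4]{FMKR}. For game values, carrier dependence is also known as the null-player-out property \cite{DH}. Arguments in favor of the marginal game, causal or practical, appear in \cite{CJLL,JMB,MT}, and recent algorithms for it appear in \cite{FastPD,Woodelf}.

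The closest characterization is that of Sundararajan and Najmi \cite[Corollary 4.3]{SN}, which builds on the cost-sharing theory of Friedman and Moulin \cite{FM}. It identifies the Shapley value relative to a single baseline point among linear rules. No distribution occurs in that setting. One could pass to distributions by postulating that the explainer is an average over baselines, but this would exclude the adaptive methods by assumption. For us it is part of the conclusion. Linear continuous explainers have also been represented by measures \cite{TG}, with the measures left free. To our knowledge, marginal attributions have not previously been characterized among rules that may use the distribution arbitrarily.

Two ideas in our proof come from earlier work. The first is to represent a linear allocation rule by a flow and to decompose the flow into paths \cite{Friedman,MV,Weber}; Lemma \ref{paths} is an approximate version with a random starting point. The second is due to Angel, Kechris and Lyons \cite{AKL}, who use a method of Ne\v{s}et\v{r}il and R\"odl \cite{NR}. They prove that the uniform ordering is the only random ordering of finite graphs that is compatible with isomorphisms and induced subgraphs, by comparing the number of orderings with the number of independent copies of a small structure. Lemma \ref{orderings} is an estimate of this kind, sharpened by a dyadic argument similar to that of \cite{dlV}. Their theorem does not apply directly here. An explainer need not be linear or come from orderings, and the orderings that we extract depend on the background sample and need not be compatible across problems.

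\subsection{Explainers and their properties}
An \textit{explainer} assigns a vector $\Phi(\Pi)\in\R^N$ to every problem. We write $\Phi(f)$ when only the model varies.

\begin{definition}\label{axioms}
An explainer is \textit{admissible} if it has the following properties.
\begin{enumerate}
\item \textit{Efficiency:} $\sum_{i\in N}\Phi_i(\Pi)=f(\bx)-\E[f(\bX)]$.
\item \textit{Stability:} $|\Phi_i(f)-\Phi_i(g)|\le\osc_i(f-g)$ for all models $f,g$ and all $i\in N$.
\item \textit{Symmetry:} if the features are renumbered, each keeping its label, then each keeps its attribution.
\item \textit{Carrier dependence:} if $f$ depends only on the features in a non-empty set $U\subseteq N$, then deleting the other features from the problem does not change the attributions of those in $U$.
\item \textit{Noise invariance:} let $\xi$ be a random vector independent of $\bX$. Insert its components among those of one feature, extend the explicand arbitrarily, and let the model ignore the new components. Then no attribution changes.
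\end{enumerate}
We say that $\Phi$ is \textit{$\kappa$-stable} if (2) holds with $\kappa\osc_i(f-g)$ on the right.
\end{definition}

Stability is a quantitative form of the null-player property. Noise invariance concerns only components that are independent of everything else in the problem. Such components change neither the model's behavior nor the information that the features carry about each other. An explainer is free to react to unused components that do carry such information.

\begin{remark}
One may restrict the domain to problems in which every feature takes finitely many values and the explicand has positive probability. Conditional Shapley values are unambiguous there. The proofs of Theorems \ref{main} and \ref{quantitative} and of Corollaries \ref{standard} and \ref{owen} never leave this class if they start in it, so these results hold for it too. For a categorical feature, inserting noise amounts to splitting the categories at random into subcategories that the model does not distinguish.
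\end{remark}

\section{Main results}\label{results}

\subsection{Learned groupings are not carrier dependent}
For a fixed partition, the marginal Owen value is carrier dependent \cite{FMKR}. The property can be lost when the partition is computed from the data.

\begin{example}\label{clustering}
Join two features when their mutual information exceeds $0.1$ bit, and apply the Owen value to the marginal game with the connected components as groups. Let $X_1,X_2,X_3$ be independent uniform signs, $f(\by)=y_1y_2y_3+0.1y_1$ and $\bx=(1,1,1)$. The groups are singletons and the attributions are $(\frac13+0.1,\frac13,\frac13)$. Now add the feature $X_4=X_1+X_2$, which the model never reads. The groups become $\{1,2,4\}$ and $\{3\}$, and the first three attributions become $(\frac14+0.1,\frac14,\frac12)$. The top feature has changed from $X_1$ to $X_3$.
\end{example}

One might hope to repair this with a better clustering procedure, with soft or random groups, or with a construction that involves no game. The next theorem rules out all of these.

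\subsection{Admissible explainers are marginal}\label{sec:main}
A \textit{labelled value} assigns a vector $h[N,\lambda,v]\in\R^N$ to every game with labelled players. It is symmetric if it commutes with renumberings that preserve labels. It is carrier dependent if the players in $U$ receive the same amounts in $v$ and in its restriction to $U$ whenever $v(S)=v(S\cap U)$ for all $S$.

\begin{theorem}\label{main}
An explainer $\Phi$ is admissible if and only if
$$\Phi(\Pi)=h[N,\lambda,v_\Pi]\qquad\text{for every problem }\Pi=(N,\lambda,{\rm P},f,\bx),$$
where $h$ is a symmetric, carrier-dependent labelled value and each $h[N,\lambda,\cdot]$ is a random-order value. In particular, if $|\Lambda|=1$, the only admissible explainer is the marginal Shapley value $\varphi[v_\Pi]$.
\end{theorem}

The results of this section are proved in Appendix \ref{proofs main}. It follows that an admissible explainer is linear in the model and affine in the distribution, although neither property was assumed. By \cite[Theorem 3.2]{FMKR}, its attributions for a tree are piecewise constant on the grid generated by the splits. An ordering or a grouping may be supplied in advance through the labels, but it cannot be inferred from ${\rm P}$.

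\begin{corollary}\label{standard}
Theorem \ref{main} remains true if stability is replaced with either of the following.
\begin{enumerate}
\item \textit{Monotonicity:} if $f(x_i,\by_{-i})-f(\by)\ge g(x_i,\by_{-i})-g(\by)$ for all $\by$, then $\Phi_i(f)\ge\Phi_i(g)$.
\item \textit{Linearity with the range bound:} $\Phi$ is linear in $f$, and $|\Phi_i(f)|\le\max f-\min f$.
\end{enumerate}
\end{corollary}

Condition (1) is the monotonicity axiom of \cite{Young}, called consistency in \cite{LL}, stated for the model instead of a game. Condition (2) holds whenever a random-order value is applied to a game whose worths are averages of $f$, provided that the ordering and the averaging measures do not depend on $f$. Both may depend on the data in any way.

\begin{corollary}\label{owen}
Regard the labels as names of groups. Suppose that $\Phi$ is admissible and invariant under permutations of $\Lambda$. Suppose also that, when each group is merged into a single vector-valued feature, that feature receives the total attribution of the group. Then $\Phi$ is the marginal Owen value.
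\end{corollary}

There is also a version with neither noise nor vector-valued features. Call a problem \textit{continuous} if its features are scalar, its law has a density on $(0,1]^N$, and its model and explicand are defined on that cube. A \textit{recoding} is a bijection of $(0,1]$ that cuts it into finitely many intervals $(a,b]$ and maps each by an increasing affine function. Recoding a feature means transporting the law, the model and the explicand along such a bijection.

\begin{theorem}\label{scalar}
Let $|\Lambda|=1$. The marginal Shapley value is the only explainer for continuous problems that is efficient, stable, symmetric, carrier dependent, invariant under recodings, and continuous in ${\rm P}$ with respect to total variation.
\end{theorem}

\begin{example}\label{others}
None of the five axioms can be omitted when $|\Lambda|=1$. The marginal Banzhaf value fails only efficiency. The marginal value $h^\sigma$ for the increasing order $\sigma$ of $N$ fails only symmetry. The explainer of Example \ref{clustering} fails only carrier dependence.

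For noise invariance, consider the \textit{sample-ordered rule}. Draw a point from ${\rm P}$, sort the features by the sums of their components with ties broken at random, and apply the resulting random-order value to $v_\Pi$. This rule has the other four properties. It is not the Shapley value, since feature $1$ always precedes feature $2$ when they are scalar and $X_1<X_2$.

For stability, let $\beta(\ba,\bb)$ be the Shapley value of $S\mapsto f(\bb_S,\ba_{-S})$. The \textit{midpoint rule} is $\E[\beta(\bX,\mathbf{M})+\beta(\mathbf{M},\bx)]$, where $\mathbf{M}=(\bX+\bx)/2$. It is $2$-stable and has the other four properties. If $\bX=(0,0)$, $\bx=(1,1)$ and $f$ is the indicator of $\{y_1>\frac14,\,y_2>\frac34\}$, it returns $(0,1)$ instead of $(\frac12,\frac12)$. Mixing it with the marginal Shapley value shows that the constant $1$ in the stability axiom cannot be increased.
\end{example}

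\subsection{Few features per tree: A quantitative theorem}\label{sec:quantitative}
Theorem \ref{main} uses problems with arbitrarily many features. In practice the number $n$ of features is bounded, but it is much larger than the number $k$ that occur in one tree. This already gives an approximate conclusion.

A \textit{padding} of a problem is obtained by inserting independent noise into its features as in Definition \ref{axioms}(5), then adding features that the model does not read, and then renumbering. The added features may have any labels and may depend on the others in any way. We keep the original indices when referring to the original features. An admissible explainer gives these features the same attributions in every padding. Set
$$\varepsilon(k,n):=\frac{k}{\sqrt n}\,\min\big\{2\sqrt{\ln n},\ 32\sqrt{\ln k}\big\}.$$

\begin{theorem}\label{quantitative}
Let $k\ge2$, $n\ge2k^2$, $\kappa\ge1$ and $\delta\ge0$. Let $\Phi$ be an efficient, $\kappa$-stable explainer on problems with at most $n$ features that gives zero attributions to the zero model. Let $\mathscr{F}$ be a family of problems with features $K=\{1,\dots,k\}$ and a common labelling. Suppose that
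\begin{equation}\label{padding}
|\Phi_i(\Pi')-\Phi_i(\Pi)|\le\delta\osc_i(f)
\end{equation}
for every $\Pi\in\mathscr{F}$ with model $f$, every $i\in K$, and every padding $\Pi'$ of $\Pi$ with at most $n$ features. Then there is a single distribution $\rho$ on the orderings of $K$ such that
\begin{equation}\label{bound}
\big|\Phi_i(\Pi)-h_i^\rho[v_\Pi]\big|\le\big(\delta+3k(\kappa-1)+\varepsilon(k,n)\big)\osc_i(f)
\qquad(\Pi\in\mathscr{F},\ i\in K).
\end{equation}
If the labels are equal, $\Phi$ is symmetric and $\mathscr{F}$ is closed under permutations of $K$, then $h^\rho$ can be taken to be the Shapley value.
\end{theorem}

A proof is given in Appendix \ref{proofs quantitative}.

\begin{remark}
The theorem also applies to explainers that are not carrier dependent. Let $|\Lambda|=1$, and let $\Phi$ be efficient, stable and symmetric with $\Phi(0)=0$. Suppose that, on some problem $\Pi$ with $k$ features, $\Phi_i$ differs from the marginal Shapley value by more than $\eta\osc_i(f)$. Take $\mathscr{F}$ to consist of the permutations of $\Pi$. Then some padding of $\Pi$ with $O(k^2\log k/\eta^2)$ features changes the attribution of some original feature $j$ by more than $\frac{\eta}{2}\osc_j(f)$. Thus any departure from the marginal Shapley value implies a comparable sensitivity to data that the model never reads.
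\end{remark}

\begin{proposition}\label{sharp}
Let $|\Lambda|=1$ and $n\ge8$. There is a linear symmetric explainer that satisfies the hypotheses of Theorem \ref{quantitative} with $k=2$, $\kappa=1$, $\delta=0$ and $\mathscr{F}$ the family of all problems on $\{1,2\}$, and for which
$$\big|\Phi_1(\Pi)-\varphi_1[v_\Pi]\big|=\frac{1}{32\sqrt n}$$
on a problem $\Pi\in\mathscr{F}$ with $\osc_1(f)=1$.
\end{proposition}

We do not know the optimal dependence on $k$ in \eqref{bound}. Nor do we know whether the rate in $n$ improves when \eqref{padding} is required for problems of every size up to $n$.

\subsection{Leaf weights suffice only for oblivious trees}\label{sec:oblivious}
The thresholds of a decision tree cut the input space into a grid, and each leaf is a union of cells. We say that \textit{the leaves form a grid} if each leaf is a single cell. These are exactly the partitions produced by oblivious trees, once empty leaves are discarded. In \cite{FMKR} it is noted that the cell probabilities cannot in general be read off other trees. No admissible explainer avoids this difficulty.

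\begin{theorem}\label{oblivious}
Let $|\Lambda|=1$ and let $\Phi$ be admissible. Let $T$ be a decision tree on scalar features whose leaves are non-empty and have distinct values. The probabilities of the leaves determine the attributions of $T$ at all explicands if and only if the leaves form a grid.
\end{theorem}

See Appendix \ref{proofs oblivious} for a proof.

\appendix
\section{Technical proofs}\label{proofs}

\subsection{Proofs for Section \ref{sec:quantitative}}\label{proofs quantitative}
We begin with three lemmas. For the first two, fix a finite product $\mathcal{Y}=\prod_{u\in V}\mathcal{Y}_u$ of finite sets with at least two elements each, a probability distribution ${\rm Q}$ on $\mathcal{Y}$, and a point $\by\in\mathcal{Y}$. Call a map $G:\R^{\mathcal{Y}}\to\R^V$ a \textit{$\kappa$-rule} if $G(0)=0$ and, for all $F,F'$ and $u$,
\begin{equation}\label{rule}
\sum_{w\in V}G_w(F)=F(\by)-\E_{\rm Q}[F],\qquad |G_u(F)-G_u(F')|\le\kappa\osc_u(F-F').
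\end{equation}
The first lemma is the reason why linearity need not be assumed.

\begin{lemma}\label{linearization}
Let $G$ be a $\kappa$-rule, and let $\mathcal{E}$ be a family of subsets of $V$, any two of which share at most one element. For each $e\in\mathcal{E}$, let $F_e$ be a function of the coordinates in $e$. Then there is a linear $\kappa$-rule $A$ with $A(F_e)=G(F_e)$ for all $e\in\mathcal{E}$.
\end{lemma}

\begin{proof}
We first show that, for all real numbers $t_e$,
\begin{equation}\label{additive}
G\Big(\sum_e t_eF_e\Big)=\sum_eG(t_eF_e).
\end{equation}
By \eqref{rule}, adding a function that does not depend on coordinate $u$ leaves $G_u$ unchanged. Fix $u$ and put $H:=\sum_{e\ni u}t_eF_e$. The $u^{\rm th}$ coordinate of \eqref{additive} then reads $G_u(H)=\sum_{e\ni u}G_u(t_eF_e)$. If $w\ne u$, at most one summand of $H$ depends on coordinate $w$, so
$$G_w(H)=\sum_{e\ni u}G_w(t_eF_e).$$
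The sum of all coordinates of $G$ is linear by \eqref{rule}. Hence this identity holds for $w=u$ as well, which proves \eqref{additive}.

Let $G^\eta$ be the convolution of $G$ with a smooth probability density supported in the ball of radius $\eta$. Since $G$ is Lipschitz, $G^\eta\to G$ uniformly as $\eta\to0$. The map $G^\eta$ satisfies the inequalities in \eqref{rule}, and it satisfies the equality up to a constant. So its derivative $DG^\eta$ at any point is a linear $\kappa$-rule. The linear $\kappa$-rules form a compact convex set, which therefore contains
$$A^\eta:=\int_{[0,1]^{\mathcal{E}}}DG^\eta\Big(\sum_et_eF_e\Big)\,{\rm d}t.$$
Fix $e$ and write $R:=\sum_{e'\ne e}t_{e'}F_{e'}$. Integrating first in $t_e$ shows that $A^\eta(F_e)$ is the average of $G^\eta(F_e+R)-G^\eta(R)$ over the remaining variables. By \eqref{additive}, this tends to $G(F_e)$. Any limit point of $A^\eta$ as $\eta\to0$ has the required properties.
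\end{proof}

For an ordering $\prec$ of $V$ and $u\in V$, let $S:=\{w\mid w\prec u\}$ and define
$$\Delta_u^\prec F(\bz):=F(\by_{S\cup\{u\}},\bz_{-(S\cup\{u\})})-F(\by_S,\bz_{-S}).$$

\begin{lemma}\label{paths}
Let $A$ be a linear $\kappa$-rule, and suppose that ${\rm Q}(z_u=y_u)\le p$ for all $u\in V$. Then there are a random point $\bZ$ with law ${\rm Q}$ and a random ordering $\prec$ of $V$, possibly dependent on $\bZ$, such that
$$\big|A_u(F)-\E[\Delta_u^\prec F(\bZ)]\big|\le3k(\kappa-1+p)\osc_u(F)$$
for all $u\in V$ and all functions $F$ that depend on at most $k$ coordinates.
\end{lemma}

\begin{proof}
Call an ordered pair $(\ba,\bb)$ of distinct points a \textit{$u$-step} if $\ba_{-u}=\bb_{-u}$. The seminorm $\osc_u$ is the support function of the convex hull of the functionals $F\mapsto F(\bb)-F(\ba)$ given by $u$-steps. By the separation theorem, $A_u/\kappa$ lies in this hull. Thus there are weights $\mu\ge0$, with total $\kappa$ over the $u$-steps for each $u$, such that
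$$A_u(F)=\sum_{u\text{-steps }(\ba,\bb)}\mu(\ba,\bb)\big(F(\bb)-F(\ba)\big).$$
By the equality in \eqref{rule}, $\mu$ is a flow with net outflow ${\rm Q}(\ba)$ at each $\ba\ne\by$, and with $\by$ as its only possible sink. A non-negative flow on a finite graph is a sum of non-negative flows along source-to-sink paths and along cycles \cite[Theorem 3.5]{AMO}. Consequently there is a random path $\gamma$ from a point $\bZ\sim{\rm Q}$ to $\by$ such that the weight of each step is the expected number of times $\gamma$ uses it, plus a non-negative remainder.

Let $c_u$ be the total remainder on $u$-steps. If $Z_u\ne y_u$, the path must contain a $u$-step. So the number of its $u$-steps is $\mathbf{1}_{Z_u\ne y_u}+D_u$ for a non-negative integer $D_u$, and
$$c_u+\E[D_u]=\kappa-{\rm Q}(z_u\ne y_u)\le\kappa-1+p=:\theta.$$
Let $\prec$ list the coordinates in the order in which $\gamma$ first changes them, followed in a fixed order by those that it never changes.

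Suppose that $F$ depends only on a set $U$ of at most $k$ coordinates. If $u\notin U$, there is nothing to prove. Otherwise let $B$ be the event that $D_w>0$ for some $w\in U$, so that $\mathbb{P}(B)\le k\theta$. Outside $B$, each coordinate $w\in U$ either stays equal to $y_w$ or jumps once from $Z_w$ to $y_w$. Hence the total increment of $F$ along the $u$-steps of $\gamma$ equals $\Delta_u^\prec F(\bZ)$. On $B$, these two quantities differ by at most $(D_u+2)\osc_u(F)$. The total error is therefore at most
$$\big(c_u+\E[D_u]+2\,\mathbb{P}(B)\big)\osc_u(F)\le(2k+1)\,\theta\osc_u(F).\qedhere$$
\end{proof}

Now let $q\ge k\ge2$ with $q$ prime. Put $V:=K\times\mathbb{F}_q$, and let $\mathcal{E}$ consist of the $q^2$ \textit{lines}
\begin{equation}\label{lines}
\{(j,a+bj)\mid j\in K\}\qquad(a,b\in\mathbb{F}_q).
\end{equation}
Two distinct lines share at most one point. Each line $e$ is identified with $K$ by the first coordinate, so an ordering $\prec$ of $V$ induces an ordering $\prec_e$ of $K$.

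\begin{lemma}\label{orderings}
Let $(\zeta_e)_{e\in\mathcal{E}}$ be independent, identically distributed random functions from the orderings of $K$ to $[-1,1]$, with mean $\bar\zeta$. Then
$$\E\Big[\max_\prec\frac1{q^2}\sum_{e}\zeta_e(\prec_e)\Big]\le\max_\sigma\bar\zeta(\sigma)+\sqrt{\frac kq}\,\min\big\{\sqrt{2\ln(kq)},\ 22\sqrt{\ln k}\big\}.$$
\end{lemma}

\begin{proof}
Put $m:=kq$ and $W(\prec):=\sum_e\big(\zeta_e(\prec_e)-\bar\zeta(\prec_e)\big)$. It suffices to bound $\E[\max W]/q^2$. We use a standard consequence of Hoeffding's lemma. Suppose that each of at most $M$ random variables is a sum of at most $R$ independent centered terms, with every term confined to an interval of length $L$. Then the expected maximum is at most $L\sqrt{R\ln M/2}$. Taking $M=m^m$, $R=q^2$ and $L=2$ gives the first bound.

For the second, let $r(u)\in\{0,\dots,m-1\}$ be the rank of $u$ in $\prec$, and set $b_\ell(u):=\lfloor2^\ell r(u)/m\rfloor$. Let $\prec^\ell$ sort $V$ by $b_\ell$, with ties broken by a fixed reference ordering. Then $\prec^\ell$ equals $\prec$ once $2^\ell\ge m$. There are at most $2^{\ell m}$ possibilities for $\prec^\ell$. Since $b_{\ell+1}$ determines $b_\ell$, there are at most $2^{(\ell+1)m}$ possibilities for the pair $(\prec^\ell,\prec^{\ell+1})$.

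Each point shares its value of $b_\ell$ with at most $m2^{-\ell}$ other points, and each pair of points lies on at most one line. Hence $\prec^\ell$ and $\prec^{\ell+1}$ induce different orderings on at most $m^22^{-\ell-1}$ lines. The maximal inequality, with $L=2$ and $L=4$ respectively, gives
\begin{align*}
\E\big[\max_\prec W(\prec^\ell)\big]&\le q\sqrt{2\ell m\ln2},\\
\E\big[\max_\prec\big(W(\prec^{\ell+1})-W(\prec^\ell)\big)\big]&\le2m^{3/2}2^{-\ell/2}\sqrt{(\ell+1)\ln2}.
\end{align*}
Use the first estimate at $\ell=J:=\lceil2\log_2k\rceil$ and the second at $\ell=J+t$ for all $t\ge0$. We have $m2^{-J/2}\le q$, $J+t+1\le J(t+3)/2$ and $J\ln2\le3\ln k$. Therefore
$$\E[\max W]\le q\sqrt{3m\ln k}\,\Big(\sqrt2+2\sum_{t\ge0}2^{-t/2}\sqrt{(t+3)/2}\Big).$$
By the Cauchy--Schwarz inequality, the series is at most $(2+\sqrt2)\big((4+\sqrt2)/2\big)^{1/2}<5.62$. Thus $\E[\max W]\le22\,q\sqrt{m\ln k}$.
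\end{proof}

\begin{proof}[Proof of Theorem \ref{quantitative}]
Write $\epsilon$ for the coefficient of $\osc_i(f)$ in \eqref{bound}. If $\osc_i(f)=0$, both attributions in \eqref{bound} vanish. A \textit{test} is a triple $(\Pi,i,s)$ with $\Pi\in\mathscr{F}$, $\osc_i(f)>0$ and $s=\pm1/\osc_i(f)$. We claim that every finitely supported distribution on tests satisfies
\begin{equation}\label{claim}
\E\big[s\,\Phi_i(\Pi)\big]\le\max_\sigma\E\big[s\,h_i^\sigma[v_\Pi]\big]+\epsilon.
\end{equation}
Given this, the minimax theorem provides, for each finite set of tests, a distribution $\rho$ such that $s\,(\Phi_i(\Pi)-h_i^\rho[v_\Pi])\le\epsilon$ for all of them. The distributions $\rho$ form a compact set, so one of them works for every test. This is \eqref{bound}. Under the additional hypotheses, the set of distributions satisfying \eqref{bound} is convex and invariant under permutations of $K$, and so it contains the uniform one. It remains to prove \eqref{claim}.

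\smallskip
\textit{Step 1: one distribution that contains many problems.}
By Bertrand's postulate there is a prime $q$ with $n/(2k)\le q\le n/k$. In particular $q\ge k$. Take $V$ and $\mathcal{E}$ as in \eqref{lines}, and number the $kq\le n$ points of $V$ arbitrarily. Draw independent tests $(\Pi^e,i_e,s_e)$, one for each line $e$, from the given distribution. We condition on them until Step 3. Denote the law, model and explicand of $\Pi^e$ by ${\rm P}^e$, $f^e$ and $\bx^e$.

Fix an integer $M\ge2$. Let $\bX^e\sim{\rm P}^e$ for $e\in\mathcal{E}$, and let $\xi_u$ be uniform on $\{1,\dots,M\}$ for $u\in V$, all independently. For $u=(j,a)\in V$, define a feature with the label of $j$, and its value at the explicand, by
\begin{equation}\label{big}
Y_u:=\big((X^e_j)_{e\ni u},\ \xi_u\big),\qquad y_u:=\big((x_j^e)_{e\ni u},\ 1\big).
\end{equation}
Let $F_e$ be the model that applies $f^e$ to the components indexed by $e$. We now have $q^2$ problems with the same features, law and explicand, and we write $\Phi(F_e)$ for their attributions.

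The problem with model $F_e$ is a padding of $\Pi^e$. Indeed, $F_e$ reads only the $k$ features on the line $e$. The $j^{\rm th}$ of these consists of $X_j^e$ and a vector of further components. Any other line meets $e$ at most once, so these $k$ vectors are functions of disjoint sets of the variables $\bX^{e'}$ $(e'\ne e)$ and $\xi_u$. They are thus independent of each other and of $\bX^e$, and they can be inserted as noise one at a time. Let $u_e$ be the point of $e$ with first coordinate $i_e$. By \eqref{padding},
\begin{equation}\label{transfer}
s_e\,\Phi_{i_e}(\Pi^e)\le s_e\,\Phi_{u_e}(F_e)+\delta.
\end{equation}

\smallskip
\textit{Step 2: one random ordering that explains all of them.}
Partition the space of values of each $Y_u$ into finitely many boxes, so that the $M$ values of $\xi_u$ are separated and every $F_e$ is constant on each product of boxes. Let $\mathcal{Y}_u$ be the set of these boxes and ${\rm Q}$ the induced law on $\mathcal{Y}$. We identify $\by$ with the product of boxes containing it. Every function on $\mathcal{Y}$ defines a model with the same values of $\osc_u$. The restriction of $\Phi$ to these models is therefore a $\kappa$-rule.

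Apply Lemma \ref{linearization} to this rule, and then apply Lemma \ref{paths} with $p=1/M$. Since $|s_e|\osc_{u_e}(F_e)=1$, we obtain a single random pair $(\bZ,\prec)$ such that
\begin{equation}\label{common}
s_e\,\Phi_{u_e}(F_e)\le\E\big[s_e\,\Delta_{u_e}^\prec F_e(\bZ)\big]+3k(\kappa-1+1/M)\qquad(e\in\mathcal{E}).
\end{equation}

\smallskip
\textit{Step 3: the ordering cannot adapt.}
For an ordering $\sigma$ of $K$ in which $i_e$ has predecessors $S$, set
$$\zeta_e(\sigma):=s_e\big(f^e(\bx^e_{S\cup\{i_e\}},\bX^e_{-(S\cup\{i_e\})})-f^e(\bx^e_S,\bX^e_{-S})\big)\in[-1,1].$$
Given the tests, the array $\big(s_e\Delta^\prec_{u_e}F_e(\bZ)\big)$, indexed by the lines and by all orderings of $V$, has the same law as the array $\big(\zeta_e(\prec_e)\big)$. Combine \eqref{transfer} and \eqref{common}, and average over the lines. Bound the average at the random ordering by its maximum over all orderings, and then take the expectation over the tests. This gives
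$$\E\big[s\,\Phi_i(\Pi)\big]\le\E\Big[\max_\prec\frac1{q^2}\sum_e\zeta_e(\prec_e)\Big]+\delta+3k(\kappa-1+1/M).$$
Each $\zeta_e$ is determined by its own test and by $\bX^e$. So the $\zeta_e$ are independent and identically distributed, with mean $\bar\zeta(\sigma)=\E[s\,h_i^\sigma[v_\Pi]]$. Since $kq\le n$ and $k/q\le2k^2/n$, the error term in Lemma \ref{orderings} is at most $\varepsilon(k,n)$. Letting $M\to\infty$ proves \eqref{claim}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Let $r(i,j)\in\mathbb{N}\cup\{\infty\}$ be the least number of values taken by a version of the conditional law of $X_j$ given $X_i$. Inserting noise into $X_i$ does not change this conditional law, and inserting noise into $X_j$ replaces it with its product with a fixed measure. Hence the antisymmetric array $t_{ij}:=\sgn(r(i,j)-r(j,i))$ is unchanged by padding.

For any problem with at most $n$ features, we construct a random ordering with
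\begin{equation}\label{bias}
\mathbb{P}(i\text{ precedes }j)=\frac12+\frac{t_{ij}}{16\sqrt n}.
\end{equation}
The existence of orderings with biases of this size is known from voting theory \cite{Alon}; here we need the exact equality. Put each feature into a set $B$ with probability $\frac12$, independently. Each $j\in B$ draws an independent uniform sign $\omega_j$ and takes position $\omega_j$. Given these choices, each $i\notin B$ independently takes position $0$ with probability $\frac12+\frac14a_i$, where
$$a_i:={\rm Im}\prod_{j\in B}\Big(1+\sqrt{-1}\,\frac{t_{ij}\omega_j}{\sqrt n}\Big),\qquad|a_i|\le(1+1/n)^{n/2}<2.$$
Otherwise it takes position $-2$ or $2$ with equal probabilities. Order the features by position, breaking ties uniformly at random.

Condition on $B$. If $i$ and $j$ are both in $B$ or both outside it, either one comes first with probability $\frac12$. If $i\notin B$ and $j\in B$, the expected sign of the position of $j$ minus that of $i$ is
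$$\E\big[\omega_j\big(\tfrac12+\tfrac14a_i\big)\big]=\frac{t_{ij}}{4\sqrt n}.$$
By antisymmetry, the same value results if $i\in B$ and $j\notin B$. Averaging over $B$ gives \eqref{bias}.

Let $\Phi$ apply this random-order value to the marginal game. It is linear, efficient, stable and symmetric. If the model reads only features $1$ and $2$, then, with $v=v_\Pi$,
$$\Phi_1(\Pi)-\varphi_1[v]=-\frac{t_{12}}{16\sqrt n}\big(v(\{1,2\})-v(\{1\})-v(\{2\})+v(\varnothing)\big),$$
and similarly for $\Phi_2$. So \eqref{padding} holds with $\delta=0$. Finally, let $X_1$ be uniform on $\{0,1,2\}$ and, given $X_1$, let $X_2$ be Bernoulli with mean $X_1/2$. Then $r(1,2)=3$ and $r(2,1)=2$, so $t_{12}=1$. For $\bx=(2,1)$ and $f$ the indicator of $\{y_1>\frac32,\,y_2>\frac12\}$, the expression in parentheses is $1-\frac12-\frac13+\frac13=\frac12$.
\end{proof}

\subsection{Proofs for Section \ref{sec:main}}\label{proofs main}

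\begin{proof}[Proof of Theorem \ref{main}]
Let $\Phi$ be admissible. Efficiency settles problems with one feature, and carrier dependence with $U=\{i\}$ then gives $\Phi_i(0)=0$ in every problem. Fix $(N,\lambda)$ with $|N|\ge2$, and let $\mathscr{F}$ consist of all problems on it. After renumbering, Theorem \ref{quantitative} applies with $\kappa=1$, $\delta=0$ and every large $n$. Let $\rho$ be a limit point of the resulting distributions as $n\to\infty$. Then $\Phi(\Pi)=h^\rho[v_\Pi]$ on $\mathscr{F}$, and we set $h[N,\lambda,\cdot]:=h^\rho$.

Every game is a marginal game. Indeed, write $v(S)=\sum_{R\subseteq S}c_R$, let the features be independent uniform signs, and take
\begin{equation}\label{realization}
f(\by)=\sum_{R\subseteq N}c_R\prod_{i\in R}y_i,\qquad\bx=(1,\dots,1).
\end{equation}
Then $v_\Pi=v$. This construction commutes with renumbering. If $v(S)=v(S\cap U)$ for all $S$, then $c_R=0$ unless $R\subseteq U$. In that case $f$ reads only the features in $U$, and deleting the others yields the restriction of $v$. Thus $h$ inherits symmetry and carrier dependence from $\Phi$. When $|\Lambda|=1$, averaging $\rho$ over the permutations of $N$ shows that $h=\varphi$.

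Conversely, let $\Phi(\Pi)=h[N,\lambda,v_\Pi]$ with $h$ as in the statement. Efficiency follows by telescoping along each ordering. Stability follows from linearity and the inequality $|v_\Pi(S\cup\{i\})-v_\Pi(S)|\le\osc_i(f)$. Inserting noise does not change $v_\Pi$. If $f$ reads only the features in $U$, then $v_\Pi(S)=v_\Pi(S\cap U)$, and deleting the other features restricts the game to $U$. So carrier dependence and symmetry follow from the corresponding properties of $h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{standard}]
Random-order values of the marginal game satisfy both conditions. It suffices to derive stability from each condition and the remaining axioms.

Assume (1). Then adding a model that does not read feature $j$ leaves $\Phi_j$ unchanged. Let $c:=\osc_i(f-g)$. Choose a box $C$ containing $x_i$ on which $(f-g)(\cdot,\by_{-i})$ is constant for every $\by_{-i}$, and put $\chi(\by):=\mathbf{1}_{y_i\in C}$. For all $\by$,
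$$(f-g)(x_i,\by_{-i})-(f-g)(\by)\le c\,\big(\chi(x_i,\by_{-i})-\chi(\by)\big).$$
Hence $\Phi_i(f)\le\Phi_i(g+c\chi)$. Adding $c\chi$ does not change $\Phi_j$ for $j\ne i$, so efficiency gives
$$\Phi_i(g+c\chi)=\Phi_i(g)+c\,\big(1-\E[\chi(\bX)]\big)\le\Phi_i(g)+c.$$
Exchanging $f$ and $g$ yields stability.

Assume (2). If $g$ does not read feature $i$, then $\Phi_i(g)=0$. For $|N|=1$ this is efficiency, and otherwise it follows from efficiency and carrier dependence with $U=N\setminus\{i\}$. Given $f$, take $g(\by):=\min_{a}f(a,\by_{-i})$. The model $f-g$ has values in $[0,\osc_i(f)]$, so $|\Phi_i(f)|=|\Phi_i(f-g)|\le\osc_i(f)$. By linearity, this is stability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{owen}]
Let $h$ be given by Theorem \ref{main}. By \eqref{realization}, it inherits invariance under permutations of $\Lambda$. Both $h$ and the Owen value are linear and carrier dependent, and both give zero to null players. So it suffices to compare them on the games $v(S)=\mathbf{1}_{S=N}$. Realize such a game by \eqref{realization}, and suppose that there are $m$ groups. Merging the groups gives the same kind of game with $m$ players, all with different labels. By symmetry, invariance under relabelling and efficiency, each of these players receives $1/m$. By symmetry within a group $B$, each of its members receives $1/(m|B|)$. This is the Owen value.
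\end{proof}

\begin{proof}[Proof of Theorem \ref{scalar}]
The marginal Shapley value clearly has the listed properties. Let $\Phi$ be any explainer that has them. As before, $\Phi(0)=0$, and efficiency settles the case of one feature. Strictly positive step densities are dense in total variation among all densities. By continuity, it is enough to treat the family $\mathscr{F}$ of problems on $K$ with such densities. We repeat the proof of Theorem \ref{quantitative} with $\kappa=1$, $\delta=0$ and $n$ arbitrarily large, changing only Step 1.

For each test, choose a grid of intervals $(a,b]$ on whose cells both the density and the model are constant. Refine it so that each coordinate of the explicand is the right endpoint of an interval. In \eqref{big}, replace $X_j^e$ and $x_j^e$ with the indices of their intervals. Each $u\in V$ now carries a random tuple with finitely many possible values, all of positive probability. Assign to these values the pieces of a partition of $(0,1]$ into equal intervals. Given all the tuples, let the $Y_u$ be independent and uniform on the assigned pieces. Let $y_u$ be the right endpoint of the piece assigned to the explicand's tuple. Together with the models $F_e$, which read the indices belonging to $e$, these data define continuous problems.

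Fix a line $e$ and a point $u=(j,a)\in e$. Write the tuple of $u$ as $(c,\xi)$, where $c$ is the index belonging to $e$. Subdivide the $c^{\rm th}$ interval of the grid of $\Pi^e$ into parts indexed by the values of $\xi$, with lengths proportional to their probabilities. Put the explicand's value of $\xi$ last. Mapping the piece assigned to $(c,\xi)$ affinely onto the corresponding part defines a recoding that sends $y_u$ to $x_j^e$.

As in Step 1, the $k$ vectors $\xi$ along $e$ are independent of each other and of the indices belonging to $e$. Given these indices, the recoded features are therefore independent and uniform on their intervals. So their joint law is ${\rm P}^e$, and $F_e$ becomes $f^e$. Carrier dependence, symmetry and invariance under recodings now give \eqref{transfer} with $\delta=0$. Steps 2 and 3 apply unchanged, and letting $n\to\infty$ finishes the proof.
\end{proof}

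\subsection{Proofs for Section \ref{sec:oblivious}}\label{proofs oblivious}

\begin{proof}[Proof of Theorem \ref{oblivious}]
By Theorem \ref{main}, $\Phi$ is the marginal Shapley value. Let $g$ be the function computed by $T$. For fixed $\bx$ and $S$, the function $\bz\mapsto g(\bx_S,\bz_{-S})$ is constant on the cells of the grid. If the leaves are the cells, their probabilities therefore determine the marginal game.

Otherwise some leaf, being a box, contains two adjacent cells. Choose points $\bz,\bz'$ in these cells that differ only in one coordinate $j$. Exactly one threshold $t$ for feature $j$ separates them. Define
$$d(\by_{-j}):=g(z_j,\by_{-j})-g(z'_j,\by_{-j}).$$
Some node of $T$ splits feature $j$ at $t$. Its region is a box made of cells, and both of its children are non-empty. Hence, for some $\by_{-j}$, the points $(z_j,\by_{-j})$ and $(z_j',\by_{-j})$ reach this node and are separated there. Since the leaf values are distinct, $d$ is not identically zero.

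Choose $\bx$ with $d(\bx_{-j})\ne0$ such that $B:=\{l\ne j\mid x_l\ne z_l\}$ is as small as possible. For $S\subseteq N\setminus\{j\}$, minimality shows that $d(\bx_S,\bz_{-(S\cup\{j\})})$ equals $d(\bx_{-j})$ if $B\subseteq S$, and equals zero otherwise. Let $v$ and $v'$ be the marginal games at $\bx$ for the point masses at $\bz$ and $\bz'$. They agree on all coalitions containing $j$. In a uniformly random ordering, all of $B$ precedes $j$ with probability $1/(|B|+1)$. Therefore
$$\varphi_j[v']-\varphi_j[v]=\frac{d(\bx_{-j})}{|B|+1}\ne0,$$
although the two laws give the same probability to every leaf. The discrepancy persists if both laws are averaged with a common one, for instance one of full support.
\end{proof}

\end{document}
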